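\documentclass[a4paper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Many Lists and Hidden Heterogeneity: Divergence of the Log-Linear Population Size Formula and an Optimal Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study whether additional capture-recapture lists protect population size estimates from unmeasured heterogeneity. The usual identifying assumption sets to zero the highest-order log-linear interaction, either among all $K$ lists or among $J$ lists within the units missed by the others. We prove that for every bounded, nondegenerate law of latent catchability, these interactions vanish when $J$ is fixed, but become exponentially large at orders $J$ proportional to $K$. The implied number of missed units is then wrong by a factor that is \textit{doubly exponential} in $K$. For almost every finite mixture we find the exact threshold and exponent, and show that the classical choice $J=K$ diverges in both directions. The fault lies with the formula and not with the data. When hidden factors keep the capture odds within given bands, we derive the sharp identified set, show that it shrinks geometrically in the number of lists, and give a linear formula with exactly minimax identification error. With many small lists, the resulting estimator is consistent even though a constant fraction of the population is never seen, and it attains the minimax rate for up to $\log n/\log\log n$ lists.
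\end{abstract}

\section{Introduction}

Linked incomplete lists are used to count war casualties, victims of trafficking, undiagnosed patients and people omitted from a census. The data say nothing directly about units that appear on no list, so every estimate rests on an identifying assumption. Since \citet{fienberg}, the default has been that the log-linear model for the lists has no highest-order interaction.

This assumption is rarely exact, because units differ in catchability in ways that covariates do not record. It is defended as an approximation that improves with the order. In the words of \citet{yip}, as quoted by \citet{binette}, it ``is more likely to be approximately correct than assumptions about the absence of lower-order interactions.'' \citet{drk} recently turned the order into a choice. They impose the assumption on $J\le K$ lists among the units missed by the other $K-J$, and argue that collecting more lists makes identification easier.

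Both arguments concern what happens under hidden heterogeneity as lists accumulate. Do more lists help, by how much, and does the log-linear formula deliver the gain? We show that lists help at a geometric rate, while high-order log-linear formulas lose accuracy at a doubly exponential rate.

\subsection{Contributions}

\begin{itemize}
\item Our main result, Theorem \ref{thm:main}, shows that the log-linear hierarchy diverges for \textit{every} bounded nondegenerate law of latent catchability, with an explicit exponent. No parametric form or smoothness is assumed.

\item For finite mixtures, Theorem \ref{thm:finite} gives a sharp phase transition in $J/K$. Below the threshold, the assumption of \citet{drk} is exponentially accurate. At $J=K$, for almost every mixture, the population size is overstated by a doubly exponential factor for half of all $K$.

\item Theorem \ref{thm:bounds} gives sharp bounds under bounded heterogeneity of any dimension, and a formula whose worst-case error is exactly the smallest possible.

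\item Theorem \ref{thm:rate} adds sampling error. It determines the minimax rate for up to $\log n/\log\log n$ small lists, and shows that further lists can change only a constant in the exponent.
\end{itemize}

\paragraph{Paper outline} Section 2 gives the setup and earlier work. Section 3 states the divergence results, Section 4 the sharp bounds, and Section 5 the results on estimation. Section 6 works through an example and Section 7 concludes. All proofs are in the Appendix.

\section{Problem Setup}

A closed population consists of $n$ iid units with covariates $X$, a latent variable $U$, and a capture profile $Y\in\{0,1\}^K$. We see $(X,Y)$ for the $N$ units with $Y\ne0$. Let $\PP$ be the population law and $\QQ=\PP(\cdot\mid Y\neq0)$ the observed law. Write $q_y(x)=\QQ(Y=y\mid X=x)$ and $\psi=\PP(Y\neq 0)$. The unidentified quantity is the \textit{odds of being missed},
\[
m(x)=\frac{\PP(Y=0\mid X=x)}{\PP(Y\ne0\mid X=x)},\qquad\text{which satisfies}\qquad \frac1\psi=1+\E_\QQ[m(X)].
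\]
Since $\E N=n\psi$, a formula for $m$ in terms of $\QQ$ yields an estimate of $n$.

Fix $2\le J\le K$. Let $\mathcal Y_J$ be the set of nonzero profiles $(y_1,\dots,y_J,0,\dots,0)$, and let $|y|=\sum_k y_k$. The conditional log-linear formula and its logarithmic error are
\begin{equation}\label{eq:ll}
m^{\rm LL}(x)=\prod_{y\in\mathcal Y_J}q_y(x)^{(-1)^{|y|+1}},\qquad
\beta_{J,K}(x)=\log\frac{m^{\rm LL}(x)}{m(x)}.
\end{equation}
The exponents in the product sum to one, so
\[
\beta_{J,K}(x)=-\sum_{y\in\mathcal Y_J\cup\{0\}}(-1)^{|y|}\log\PP(Y=y\mid X=x).
\]
Up to sign, this is the highest-order interaction of the $J$ lists among units missed by the others. Any consistent estimator of $m^{\rm LL}$ misstates the number of missed units by the factor $e^{\beta_{J,K}}$ in large samples.

\subsection{Earlier work on identification under heterogeneity}

Efficient estimators under $\beta_{J,K}=0$ are given by \citet{you}, \citet{drk} and \citet{drkj}, and for two independent lists by \citet{das}. Sensitivity analyses vary the interaction over a range $[-\delta,\delta]$ \citep{sun,drk}. \citet{aleshin} point out that a plausible range is hard to name beyond three lists. The closest work to ours is \citet{binette}, who express asymptotic bias through the interaction and evaluate it for Beta heterogeneity as the number of lists varies. To our knowledge, its growth under general heterogeneity has not been determined.

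A second literature models the heterogeneity itself, often through the Rasch model \citep{darroch}. With an unrestricted mixing law, $n$ is not identified \citep{link}. Responses include lower bounds \citep{chao,rivest} and a change of target to the units whose capture probability exceeds a threshold \citep{johndrow}. Our bounds are two-sided and allow each list to respond to $U$ in its own way.

\section{Divergence of the Log-Linear Hierarchy}

In this section we work within one covariate stratum and drop $x$. We assume the Rasch model: given a real variable $U$, the lists are independent with
\begin{equation}\label{eq:rasch}
\operatorname{logit}\PP(Y_k=1\mid U)=U+\ell_k .
\end{equation}
The law of $U$ is fixed, and its support $\mathcal U$ is compact with at least two points. The list effects $\ell_k$ are bounded and their empirical distribution converges. Put
\[
\Lambda(u)=\lim_{K\to\infty}\frac1K\sum_{k\le K}\log(1+e^{u+\ell_k}),\qquad
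\Phi(t)=\max_{u\in\mathcal U}\{tu-\Lambda(u)\}.
\]
Then $\Lambda'(U)$ is a unit's average capture probability. Call its law $G$.

Let $\Sigma$ be the set of points at which $\Phi$ is not locally affine. These are the capture frequencies at which the most likely value of $U$ changes. As $\Lambda$ is strictly convex, the maximizer is $u$ when $t=\Lambda'(u)$ with $u\in\mathcal U$. Across a gap $(u,u')$ of $\mathcal U$, it switches at $t=\{\Lambda(u')-\Lambda(u)\}/(u'-u)$. Hence $\Sigma$ consists of the non-isolated points of $\operatorname{supp}G$ and one point in each gap. It is a nonempty compact subset of $(0,1)$ with the same interior as $\operatorname{supp}G$. Write
\[
\kappa_*=\min\Sigma,\qquad H(t)=-t\log t-(1-t)\log(1-t).
\]

\subsection{Arbitrary bounded heterogeneity}

\begin{theorem}\label{thm:main}\textbf{(Divergence Result)}
Assume model \eqref{eq:rasch} and let $K\to\infty$.
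\begin{enumerate}
\item[(i)] For each fixed $J$, $\beta_{J,K}\to0$.
\item[(ii)] Let $r\in(\kappa_*,1]$, and suppose that $r/2$ is not an interior point of $\operatorname{supp}G$. Let $\kappa$ be a point of $\Sigma$ nearest to $r/2$. Then there are orders $J_K\le rK$ with $J_K/K\to r$ such that
\[
\liminf_{K\to\infty}\frac1K\log|\beta_{J_K,K}|\ \ge\ rH(\kappa/r)\ >\ 0 .
\]
\item[(iii)] For every $G$, part (ii) applies to all $r\in(\kappa_*,\min\{2\kappa_*,1\}]$. In particular,
\[
\liminf_{K\to\infty}\frac1K\log\max_{2\le J\le K}|\beta_{J,K}|\ \ge\
\begin{cases}2\kappa_*\log2,&\kappa_*\le1/2,\\ H(\kappa_*),&\kappa_*>1/2.\end{cases}
\]
\end{enumerate}
\end{theorem}

Part (i) confirms the intuition of \citet{drk}: the units missed by many lists are nearly homogeneous. Parts (ii) and (iii) refute the idea that higher order is safer. Since $\beta_{J,K}$ is already a logarithm, the number of missed units is misstated by a factor of at least $\exp(e^{cK})$ for some $c>0$. If no unit has average capture probability above one half, then $r=1$ is allowed, and this happens at orders $J=K-o(K)$.

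The interaction is an alternating sum of $2^J$ terms, and the difficulty is to rule out cancellation for an arbitrary $G$. We show that small interactions would keep the complex zeros of $s\mapsto\E[e^{sU}\mid Y=0]$ at a distance of order $K$ from $\kappa K$. As in the theory of phase transitions of \citet{yanglee}, $\Phi$ would then be analytic at $\kappa$, which it is not.

\begin{remark}
Boundedness cannot be dropped. For exchangeable lists with Beta$(a,b)$ capture probabilities, differencing $\log\Gamma(a+k)+\log\Gamma(b+K-k)$ gives
\[
|\beta_{K,K}|\le\int_0^\infty(e^{-at}+e^{-bt})(1-e^{-t})^{K-1}\,\frac{dt}{t}\longrightarrow0 .
\]
The Beta example is thus unrepresentative. Truncating it to any interval $[\epsilon,1-\epsilon]$ puts it under Theorem \ref{thm:main}(iii).
\end{remark}

\subsection{A sharp phase transition for latent classes}

Now let $\ell_k=0$, and let $U$ take values $u_0<\dots<u_D$ with probabilities $w_0,\dots,w_D>0$, where $D\ge1$. For $c=1,\dots,D$ define
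\[
\lambda_c=u_c-u_{c-1},\qquad \kappa_c=\frac{\Lambda(u_c)-\Lambda(u_{c-1})}{\lambda_c},\qquad
\sigma_c=\kappa_cK+\frac{\log(w_{c-1}/w_c)}{\lambda_c}.
\]
Then $\Sigma=\{\kappa_1<\dots<\kappa_D\}$. Binomial coefficients with non-integer arguments are defined through the Gamma function.

\begin{theorem}\label{thm:finite}
Let $K\to\infty$ with $2\le J\le K$ and $J/K\to r$.
\begin{enumerate}
\item[(i)] If $r<\kappa_1$, then $\beta_{J,K}\to0$ exponentially fast.
\item[(ii)] Suppose that $r>\kappa_1$ and that one $\kappa_c$ is strictly nearest to $r/2$. Drop the index $c$ and put $\chi=\log\{(r-\kappa)/\kappa\}$. Then
\begin{equation}\label{eq:F}
\beta_{J,K}=\binom J\sigma\{F(\sigma)+o(1)\},\qquad
F(\sigma)=2\pi\re\sum_{l=1,3,5,\dots}\frac{e^{i\pi l\sigma}}{(\pi l-i\chi)\sinh\{\pi(\pi l-i\chi)/\lambda\}} .
\end{equation}
\item[(iii)] If in addition $\kappa$ is irrational, there are sets of integers $\mathcal K_+$ and $\mathcal K_-$, each of density $1/2$, such that $\beta_{J,K}=\pm\exp\{KrH(\kappa/r)+o(K)\}$ along $\mathcal K_\pm$.
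\end{enumerate}
\end{theorem}

The threshold $\kappa_1$ lies between the capture probabilities of the two least catchable classes. Thus neither the threshold nor the exponent in Theorem \ref{thm:main}(ii) can be improved in general. For $J=K$, the conditions in (ii) and (iii) hold for Lebesgue-almost every $(u_0,\dots,u_D)$. Along $\mathcal K_+$, the classical formula then gives
\[
\psi^{-1}=\exp\big(e^{KH(\kappa)+o(K)}\big),
\]
whereas the true value tends to one.

\section{Sensitivity Analysis: Bounded Hidden Heterogeneity}

We next ask how much the lists could reveal if they were used well. We restore the covariates and drop the Rasch structure. The variable $U$ now takes values in an arbitrary space. We assume that, given $(X,U)$ and $Y_{J+1}=\dots=Y_K=0$, the first $J$ lists are independent with odds
\begin{equation}\label{eq:band}
\theta_j(X,U)\in[a_j(X),b_j(X)],\qquad 0<a_j<b_j<\infty .
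\end{equation}
The bands are chosen by the analyst and may depend on $\QQ$.

\begin{remark}
The model also covers direct dependence between lists. With $s_j=2y_j-1$, a pairwise factor $e^{\pm\alpha s_js_k}$ with $\alpha>0$ is proportional to $\sum_{z=\pm1}e^{tz(s_j\pm s_k)}$, where $\cosh2t=e^{2\alpha}$. The signs $z$ can be included in $U$. So if each list interacts with at most $d$ others, with strength at most $\alpha$, then \eqref{eq:band} holds with $b_j/a_j\le e^{4dt}$, whatever the graph.
\end{remark}

\subsection{Partial identification}

For $c\in(0,\infty)^J$, write $c^y=\prod_{j\le J}c_j^{y_j}$ and define
\begin{equation}\label{eq:lin}
m_c(x)=\sum_{y\in\mathcal Y_J}(-1)^{|y|+1}\frac{q_y(x)}{c^{\,y}},\qquad
\tau(x)=\prod_{j=1}^J\frac{b_j(x)-a_j(x)}{b_j(x)+a_j(x)} .
\end{equation}
Call a vertex $c$ of the box $\prod_j[a_j,b_j]$ \textit{even} or \textit{odd} according to the number of coordinates with $c_j=a_j$.

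\begin{theorem}\label{thm:bounds}\textbf{(Partial-Identification Result)} Assume \eqref{eq:band}.
\begin{enumerate}
\item[(i)] The sharp identified set for $m(x)$ is
\[
[\underline m(x),\overline m(x)]=\Big[\max_{c\ \rm even}m_c(x),\ \min_{c\ \rm odd}m_c(x)\Big].
\]
The sharp identified set for $\psi^{-1}$ is $[1+\E_\QQ\underline m,\ 1+\E_\QQ\overline m]$.
\item[(ii)] The midpoint $c=(a+b)/2$ satisfies $|m_c(x)/m(x)-1|\le\tau(x)$.
\item[(iii)] For any fixed bands, no function of $\QQ$ has worst-case relative error for $m(x)$ below $\tau(x)$.
\end{enumerate}
\end{theorem}

The relative uncertainties of the lists therefore \textit{multiply}. If each of seven lists has odds known to within $\pm50\%$, then $m$ is determined to within $\pm0.8\%$.

\begin{remark}
The one-step estimator of \citet{drk} averages
$1+\widehat m^{\rm LL}(X)\sum_{y\in\mathcal Y_J}(-1)^{|y|+1}\mathbf 1(Y=y)/\widehat q_y(X)$.
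If it is given the independence model $\widehat q_y\propto c^y$, its mean is $1+\E_\QQ m_c$. The same estimator thus has optimal bias with this deliberately misspecified nuisance model, and can have doubly exponential bias with the correct one. Formula \eqref{eq:lin} is a linear identifying constraint in the sense of \citet{you}, whose additive no-interaction assumption corresponds to $c_j=1$.
\end{remark}

\subsection{When only the strength of heterogeneity is known}

Following \citet{rosenbaum}, suppose we know only that $\theta_j(x,u)/\theta_j(x,u')\le\Gamma$ for all $j,x,u,u'$, where $\Gamma>1$. The bands can then be located with the observable \textit{recapture odds}
\[
\omega_j(x)=\sum_{y\in\mathcal Y_J:\ y_j=1,\ |y|\ge2}q_y(x)\Big/\sum_{y\in\mathcal Y_J:\ y_j=0}q_y(x).
\]

\begin{corollary}\label{cor}
In this model the following hold for all $2\le J\le K$.
\begin{enumerate}
\item[(i)] The worst-case log-linear error $\delta_J=\sup|\beta_{J,K}|$ satisfies
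$c_\Gamma\,2^J/\sqrt J\le\delta_J\le2^{J-2}\log\Gamma$, where $c_\Gamma>0$ depends only on $\Gamma$.
\item[(ii)] The choice $c_j=\omega_j(\Gamma+\Gamma^{-1})/2$ gives $|m_c/m-1|\le\{(\Gamma^2-1)/(\Gamma^2+1)\}^J$. No function of $\QQ$ has worst-case relative error below $\{(\Gamma-1)/(\Gamma+1)\}^J$.
\end{enumerate}
\end{corollary}

Part (i) calibrates the existing sensitivity analyses: to cover a fixed amount of hidden heterogeneity, $\delta$ must roughly double with each list in the model. It also shows that no choice of $J$ makes the worst-case log-linear error tend to zero. The proof works at any level of the capture odds, so the conclusion holds even when most of the population is missed.

\section{Inference for Total Population Size}

Fix the bands in advance, or build them from independent data, and let $c$ be their midpoint. We estimate $n$ by
\begin{equation}\label{eq:est}
\widehat n=\sum_{i=1}^N\{1-g(X_i,Y_i)\},\qquad
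g(x,y)=\frac{(-1)^{|y|}}{c(x)^y}\,\mathbf 1(y_{J+1}=\dots=y_K=0).
\end{equation}
This involves no division by an estimated cell probability, so empty cells need no truncation.

\begin{proposition}\label{prop}
Assume \eqref{eq:band}. Let $\bar\tau=\sup_x\tau(x)$ and $v=\sup_x\prod_j\{1+1/a_j(x)\}$. For every $n$,
\[
|\E\widehat n-n|\le\bar\tau\, n(1-\psi),\qquad \Var(\widehat n)\le v\,n(1-\psi).
\]
Hence $\{n':|\widehat n-n'|\le\bar\tau n'+\sqrt{vn'/\alpha}\}$ covers $n$ with probability at least $1-\alpha$.
\end{proposition}

A larger $J$ lowers the bias and raises the variance. To study this trade-off, we let the lists become small as they become numerous. Fix $\lambda>0$ and $\Gamma>1$. Let $\mathcal P_K$ be the class of populations without covariates in which all $K$ lists are independent given $U$, with odds in $[\lambda/K,\Gamma\lambda/K]$. The missed fraction is then at least $e^{-\Gamma\lambda}$ for every $K$. Define the minimax risk over populations of size at least $n$ by
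\[
\mathcal R(n,K)=\inf_{\widetilde n}\ \sup_{n'\ge n}\ \sup_{\PP\in\mathcal P_K}\E_{n',\PP}\left|\frac{\widetilde n}{n'}-1\right|,
\]
and put
\[
\tau_\Gamma=\frac{\Gamma-1}{\Gamma+1},\qquad \rho_\Gamma=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad L_n=\frac{\log n}{\log\log n}.
\]

\begin{theorem}\label{thm:rate}
There is $c_0=c_0(\lambda,\Gamma)>0$ such that, for all large $n$ and uniformly in $K$,
\begin{align*}
c_0\,\tau_\Gamma^{K}\ &\le\ \mathcal R(n,K)\ \le\ 2\tau_\Gamma^{K}&&\text{if }2\le K\le L_n,\\
\rho_\Gamma^{(1+o(1))L_n}\ &\le\ \mathcal R(n,K)\ \le\ 2\tau_\Gamma^{\lfloor L_n\rfloor}&&\text{if }K>L_n .
\end{align*}
The upper bounds are attained by averaging \eqref{eq:est} over all subsets of $J=\min\{K,\lfloor L_n\rfloor\}$ lists.
\end{theorem}

Uniformly consistent estimation is therefore possible exactly when $K\to\infty$, although $\psi$ is not point identified in any $\mathcal P_K$. Conditioning on being missed by $K-J$ lists is what controls the variance. The averaged estimator is a relative of the smoothed Good--Toulmin estimators for unseen species \citep{efron,orlitsky}. The second lower bound uses the Chebyshev moment matching method of \citet{wuyang}.

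\section{Numerical Illustration}

Consider two classes of equal size, captured by each list with probability $0.1$ and $0.5$. Table \ref{tab} reports the implied number of missed units divided by the true number. These are population values, with no sampling error.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline
Number of lists $K$&2&4&6&8&10&12\\ \hline
True missed fraction&0.53&0.36&0.27&0.22&0.17&0.14\\ \hline
Log-linear, $J=K$&0.42&0.97&4.1&0.28&$1.2\times10^{-3}$&$8.1\times10^{5}$\\
Log-linear, $J=2$&0.42&0.36&0.46&0.67&0.85&0.95\\
Linear, $J=K$, $c_j=5/9$&0.36&0.59&0.74&0.83&0.89&0.93\\ \hline
\end{tabular}
\caption{The last three rows give the ratio of implied to true missed units. The ideal value is 1.}
\label{tab}
\end{table}

With twelve lists, every profile has probability at least $2^{-13}$ and $86\%$ of the population is observed. Yet the classical formula overstates $n$ by a factor of about $10^5$. The two-list formula improves eventually, as Theorem \ref{thm:main}(i) predicts, but its worst-case error does not decrease with $K$. The linear formula has relative error at most $0.8^K$ for every population with capture probabilities in $[0.1,0.5]$.

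\section{Conclusions}

Under bounded hidden heterogeneity, each additional list shrinks the worst-case identification error by a constant factor. High-order log-linear formulas do not share in this gain. An analyst who uses the conditional log-linear model should keep $J$ small. One who can bound the heterogeneity can use every list through \eqref{eq:lin}.

Several questions remain. For a general mixing law, Theorem \ref{thm:main} locates a bad order only to within $o(K)$, and we do not know whether the condition on $r/2$ is needed. Our divergence results concern the identifying formula \eqref{eq:ll}, and not log-linear fits that also delete lower-order terms. Finally, the bases of the upper and lower bounds differ in Corollary \ref{cor}(ii), and in Theorem \ref{thm:rate} when $K>L_n$.

\newpage
\section*{Appendix}

\subsection*{A. Small interactions force analyticity}

In this part $z=x+iy$ is a complex variable, $\Delta$ is the forward difference operator, and $t^+=\max(t,0)$. We regard the constant $-\infty$ as subharmonic. We use four standard facts. For the first two see \citet[Theorem 4.1.9]{hormander}. The last follows from Cartan's minimum modulus theorem \citep[Lecture 11]{levin}.

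\begin{enumerate}
\item[(F1)] Let $F_J(Jz)$ be analytic on a domain, with $J^{-1}\log|F_J(Jz)|$ locally uniformly bounded above. Along a subsequence, $J^{-1}\log|F_J(Jz)|$ converges either locally uniformly to $-\infty$, or in $L^1_{\rm loc}$ and almost everywhere to a subharmonic function. We denote the limit by $[F]$.
\item[(F2)] If $\zeta$ is continuous and $[F]\le\zeta$ on a compact set, then $J^{-1}\log|F_J(Jz)|\le\zeta(z)+o(1)$ uniformly on that set. With Cauchy's estimate and upper semicontinuity, this gives $[F']\le[F]$.
\item[(F3)] An inequality between subharmonic functions that holds almost everywhere holds everywhere.
\item[(F4)] There is an absolute constant $C_0$ with the following property. If $F$ is entire, $F(s_0)=1$, and $\log|F|\le A$ on $|s-s_0|\le2e\varrho$, then $\log|F|\ge-C_0A$ on some circle $|s-s_0|=\varrho'$ with $\varrho'\in[\varrho/2,\varrho]$.
\end{enumerate}

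\begin{lemma}\label{lem}
Along a sequence of integers $J\to\infty$, let $M(s)=\int e^{su}\,d\mu_J(u)$, where the $\mu_J$ are finite positive measures on a fixed interval $[-L,L]$. Suppose that $J^{-1}\log M(Jx)\to\varphi(x)\in\mathbb R$ for all real $x$. Let $\kappa\in(0,1)$, and suppose that $\varphi$ is affine on the closed interval $I$ with endpoints $\kappa$ and $1-\kappa$. If there are $\eta\in(0,1)$ and $0<h<H(\kappa)$ such that
\begin{equation}\label{eq:small}
|\Delta^j\log M(0)|\le e^{hJ}\qquad\text{whenever }(1-\eta)J\le j\le J,
\end{equation}
then $\varphi$ is real-analytic at $\kappa$.
\end{lemma}

\begin{proof}
Multiplying $M(s)$ by $e^{c_1s+c_2J}$ does not change differences of $\log M$ of order two or more. After enlarging $L$, we may therefore assume $\varphi=0$ on $I$. Write $f=\log M$ on the real line and $H_0=H(\kappa)$. We have $|f(k)|\le CJ$ for $0\le k\le J$, and
\[
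|M(s)|\le M(\re s),\qquad |M'(s)|\le L\,M(\re s).
\]

\textit{Step 1: An auxiliary function with many zeros.}
Let $P$ be the polynomial of degree at most $J$ that agrees with $f$ at $0,\dots,J$. Let $W(s)=\prod_{k=0}^J(s-k)/J!$. The interpolation formulas of Lagrange and Newton give
\begin{equation}\label{eq:R}
\frac{P(s)}{W(s)}=\sum_{k=0}^J(-1)^{J-k}\binom Jk\frac{f(k)}{s-k}
=\sum_{j=0}^J\frac{J!}{j!}\,\frac{\Delta^jf(0)}{(s-j)\cdots(s-J)} .
\end{equation}
Locally uniformly off $[0,1]$, $J^{-1}\log|W(Jz)|$ converges to
\[
V(z)=1+\int_0^1\log|z-t|\,dt .
\]
The function $V$ is continuous and subharmonic on $\mathbb C$, harmonic off $[0,1]$, and equal to $-H$ on $[0,1]$.

Define the entire function
\[
E=P'M-M'.
\]
On the real line $E=M\cdot(P-f)'$. By Rolle's theorem, $E$ has a zero $\xi_k\in(k,k+1)$ for each $0\le k<J$. Hence $E/\widetilde W$ is entire, where $\widetilde W(s)=\prod_k(s-\xi_k)/J!$. Also $J^{-1}\log|\widetilde W(Jz)|\to V$ locally uniformly off $[0,1]$.

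The functions $M$, $P$, $P'$, $E$ and $E/\widetilde W$ are $e^{O(J)}$ on each circle $|s|=tJ$ with $t\geq2$, and so also inside it. We pass to a subsequence along which (F1) applies to all of them. Then
\begin{equation}\label{eq:E}
[E]-V\ \text{ is subharmonic on }\mathbb C,\qquad [E]\le\varphi(x)+[P]^+ .
\end{equation}
On the strip $S=\{z:x\in\operatorname{int}I\}$ we have $[M]\le\varphi(x)=0$. By (F2), equality holds at the real points of $S$. The maximum principle gives $[M]=0$ on $S$. Since $P'=(E+M')/M$, (F3) yields
\begin{equation}\label{eq:strip}
[P']\le[E]^+\quad\text{on }S .
\end{equation}

\textit{Step 2: The size of $P$.}
Let $T=2^{1/\eta}>2$. For $|s|\ge(T+1)J$, the $j$th term of the last sum in \eqref{eq:R} has modulus at most $|\Delta^jf(0)|\,T^{-(J-j)}$. For $j\ge(1-\eta)J$ this is at most $e^{hJ}$, by \eqref{eq:small}. For smaller $j$ it is at most $CJ2^JT^{-\eta J}=CJ$. Therefore
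\begin{equation}\label{eq:far}
[P]-V\le h\quad\text{for }|z|>T+1 .
\end{equation}
Choose $\varepsilon\in(0,2/5)$ with $h+\varepsilon(T+3)<H_0$. We claim that
\begin{equation}\label{eq:claim}
[P]\le(H_0+V-\varepsilon|y|)^+\quad\text{for }|z|<T+2 .
\end{equation}

Put $V_\varepsilon=V-\varepsilon y$. For $0\le x\le1$ and $0<y\le2$,
\begin{equation}\label{eq:mono}
\partial_yV=\arctan\frac xy+\arctan\frac{1-x}y\ge\arctan\frac12>\varepsilon .
\end{equation}
As $V$ is even in $y$, the function $V_\varepsilon$ increases as we move vertically away from the real axis in $[0,1]\times[-2,2]$. Moreover $V\ge1+\log|y|$, so $V_\varepsilon>0$ when $|y|\in\{1,2\}$.

Fix $A>H_0$. The set $I_0=\{x\in[0,1]:H(x)\ge A\}$ is empty or is a compact subinterval of $\operatorname{int}I$. Let
\[
w=\max\{[P]-V_\varepsilon,\ A\}.
\]
By \eqref{eq:far}, $w=A$ on $T+1<|z|<T+3$.

We first show that $w$ is subharmonic off $I_0$. This is clear off $[0,1]$. Around a point of $[0,1]\setminus I_0$, take a disc $\mathcal D$ of radius $\varrho$ so small that $\sup_{\mathcal D\cap[0,1]}H+\varepsilon\varrho<A$. Split the first sum in \eqref{eq:R} as $R_1+R_2$, where $R_1$ contains the terms with $k/J\in\mathcal D$. Since $\binom Jk\le e^{JH(k/J)}$,
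\[
\limsup J^{-1}\log|R_1(Jz)|+\varepsilon y<A\quad\text{for non-real }z\in\mathcal D .
\]
The function $R_2(Jz)$ is analytic and locally $O(2^J)$ on $\mathcal D$, so (F1) applies along a further subsequence. It follows that $w=\max\{[R_2]+\varepsilon y,A\}$ almost everywhere on $\mathcal D$. Both sides are subharmonic after adding $V_\varepsilon$, so they agree everywhere by (F3). The right side is subharmonic, as required.

If $I_0$ is empty, the maximum principle gives $w=A$ on $|z|<T+2$. Otherwise choose compact intervals $I_1,I_2$ with
\[
I_0\subset\operatorname{int}I_1,\qquad I_1\subset\operatorname{int}I_2,\qquad I_2\subset\operatorname{int}I .
\]
Let $D_1=I_1\times[-1,1]$ and $D_2=I_2\times[-2,2]$. By the properties of $V_\varepsilon$ above, $-V_\varepsilon\le A$ on the boundaries of both rectangles. Put $A'=\max_{\partial D_2}w\ge A$.

By \eqref{eq:E}, $[E]-V_\varepsilon\le A'$ on $\partial D_2$, and hence on $D_2$. By \eqref{eq:strip}, $[P']\le(A'+V_\varepsilon)^+$ on $D_2$. For $z\in\operatorname{int}D_2$, integrate $P'$ from the integer nearest to $Jx$ to $Jx$, and then vertically to $Jz$. At the starting point $|P|\le CJ$. Fact (F2) and the vertical monotonicity of $V_\varepsilon$ then give
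\[
[P]\le(A'+V_\varepsilon)^+\quad\text{on }\operatorname{int}D_2 .
\]
In particular $w\le A'$ on $\partial D_1$. So on the connected open set $\{|z|<T+2\}\setminus D_1$, the function $w$ is at most $A'$, and it attains $A'$ at an interior point. It is therefore constant there, which forces $A'=A$.

In both cases $[P]\le(A+V_\varepsilon)^+$ on $|z|<T+2$. Let $A\downarrow H_0$. Since $P$ has real coefficients, $[P]$ is even in $y$, and \eqref{eq:claim} follows.

\textit{Step 3: $E$ is exponentially small near $\kappa J$.}
Let $v(z)=[E](\kappa+z)-V(\kappa+z)-H_0$. This function is subharmonic, and $v(0)=[E](\kappa)$. By \eqref{eq:mono}, $-V(\kappa+z)\le H(\kappa+x)-\varepsilon|y|$ for small $z$. Combining this with \eqref{eq:E} and \eqref{eq:claim}, on a small disc $|z|\le\varrho$ we have
\[
v(z)\le\varphi(\kappa+x)+\{H(\kappa+x)-H_0\}^+-\varepsilon|y|\le C_1|x|-\varepsilon|y| .
\]
On the right half of this disc, consider the harmonic function
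\[
\zeta(z)=\re\Big\{C_1z+\frac{2\varepsilon}\pi z\log\frac z\varrho\Big\}
=x\Big(C_1+\frac{2\varepsilon}\pi\log\frac{|z|}\varrho\Big)-\frac{2\varepsilon}\pi\,y\arg z .
\]
It is continuous up to the boundary of the half-disc, where it is at least $C_1x-\varepsilon|y|$. Thus $v\le\zeta$ on the half-disc. If $0<\varrho_1<\varrho\, e^{-\pi C_1/(2\varepsilon)}$, then $\zeta<0$ on the closed right half of the circle $|z|=\varrho_1$. The same argument applies on the left. Averaging over this circle gives $v(0)<0$.

By upper semicontinuity and (F2), there are $c,\varrho_2>0$ such that, for all large $J$,
\[
|E(s)|\le e^{-cJ}\quad\text{when }|s-\kappa J|\le\varrho_2J .
\]

\textit{Step 4: $M$ has no zeros near $\kappa J$.}
We have $M(\kappa J)=e^{o(J)}$ and $|M(s)|\le M(\kappa J)e^{L|s-\kappa J|}$. Choose $\varrho_3\le\varrho_2$ with $2eC_0L\varrho_3<c/2$. By (F4), for large $J$ there is a circle centred at $\kappa J$, of radius between $\varrho_3J/2$ and $\varrho_3J$, on which $|M|\ge e^{-cJ/2}$. The number of zeros of $M$ inside it is
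\[
\frac1{2\pi i}\oint\frac{M'}M=\frac1{2\pi i}\oint\Big(P'-\frac EM\Big)=O(Je^{-cJ/2}),
\]
and so equals zero for large $J$.

The functions $J^{-1}\log|M(Jz)|$ are therefore harmonic on $|z-\kappa|<\varrho_3/2$. They are uniformly bounded above and converge at $\kappa$. By Harnack's theorem, a subsequence converges locally uniformly to a harmonic function. That function equals $\varphi$ on the real axis, so $\varphi$ is real-analytic at $\kappa$.
\end{proof}

\subsection*{B. Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $M_K(s)=\E[e^{sU}\mid Y=0]$. Under \eqref{eq:rasch},
\[
\PP(Y=y)=\PP(Y=0)\,e^{\sum_k\ell_ky_k}M_K(|y|).
\]
The list effects cancel from interactions of order $J\ge2$, so
\begin{equation}\label{eq:diff}
\beta_{J,K}=-\sum_{k=0}^J(-1)^k\binom Jk\log M_K(k)=(-1)^{J+1}\Delta^J\log M_K(0).
\end{equation}
Conditioning on $Y=0$ reweights the law of $U$ by $\exp[-K\{\Lambda(u)+o(1)\}]$, uniformly on $\mathcal U$. Since $\Lambda$ is strictly increasing, the conditional law tends to a point mass at $\min\mathcal U$. Thus $\log M_K(k)\to k\min\mathcal U$ for each $k$, which proves (i).

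For (ii), Laplace's principle gives $K^{-1}\log M_K(Kt)\to\Phi(t)-\Phi(0)$. The convergence is locally uniform, because these functions have a common Lipschitz constant. With $J=\lfloor rK\rfloor$ we obtain
\[
J^{-1}\log M_K(Jx)\to\varphi(x)=\{\Phi(rx)-\Phi(0)\}/r .
\]
As $\kappa_*\in(0,r)$, the nearest point $\kappa$ also lies in $(0,r)$. The open interval between $\kappa$ and $r-\kappa$ misses $\Sigma$, so $\varphi$ is affine between $\kappa/r$ and $1-\kappa/r$.

Since $r/2$ is not interior to $\Sigma$, the point $\kappa$ is on the boundary of $\Sigma$. Each neighborhood of $\kappa$ therefore contains an interval on which $\Phi$ is affine. If $\Phi$ were analytic at $\kappa$, it would be affine near $\kappa$, contrary to $\kappa\in\Sigma$. Hence $\varphi$ is not analytic at $\kappa/r$.

By Lemma \ref{lem}, condition \eqref{eq:small} cannot hold along any subsequence. So for each $\eta\in(0,1)$, each $0<h<H(\kappa/r)$ and all large $K$, some $j\in[(1-\eta)J,J]$ has $|\beta_{j,K}|>e^{hJ}$. Letting $\eta\downarrow0$ and $h\uparrow H(\kappa/r)$ slowly with $K$ proves (ii).

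For (iii), if $r/2\le\kappa_*$, then $r/2$ is not interior to $\Sigma$ and its nearest point in $\Sigma$ is $\kappa_*$. The displayed bound is the case $r=\min\{2\kappa_*,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We use N\"orlund--Rice integrals \citep{flajolet}. Define
\[
\mathcal Tf=-\sum_{k=0}^J(-1)^k\binom Jkf(k),\qquad
B(s)=\sum_{k=0}^J\binom Jk\frac{(-1)^k}{k-s}=\frac{J!}{\prod_{k=0}^J(k-s)}=-\frac\pi{\sin\pi s}\binom Js .
\]
Then $\mathcal Tf$ is the sum of the residues of $fB$ at $0,\dots,J$. Let $e_c(s)=e^{\lambda_c(s-\sigma_c)}$. Since $\mathcal T$ annihilates affine functions, \eqref{eq:diff} gives
\[
\beta_{J,K}=\mathcal Tf,\qquad f=\log(1+e_1+e_1e_2+\dots+e_1\cdots e_D).
\]

(i) If $r<\kappa_1$, then $f$ is analytic and exponentially small in $K$ on $\re s\le J+2$. On the boundary of the rectangle $[-1,J+1]\times[-J,J]$ we have $|B|\le1$. Integrating $fB$ over this boundary proves the claim.

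(ii) We first show that
\begin{equation}\label{eq:B}
|B(\sigma+it)|\le\frac2{|t|^3}\binom J{\min(\sigma,J)}\qquad(\sigma\ge0,\ t\ne0).
\end{equation}
Let $\sigma<J$. Over the indices $k\notin\{\lfloor\sigma\rfloor,\lfloor\sigma\rfloor+1\}$, the product of the $|k-\sigma|$ is at least $\Gamma(\sigma+1)\Gamma(J-\sigma+1)$, because the Gamma function is at most one on $[1,2]$. For the two omitted indices use $|k-\sigma-it|\ge|t|$. Some remaining index has $|k-\sigma|\le2$, and for it $|k-\sigma-it|\ge|t||k-\sigma|/2$. This proves \eqref{eq:B} for $\sigma<J$. The case $\sigma\ge J$ follows by continuity and monotonicity in $\sigma$.

Next consider one term $f_c=\log(1+e_c)$, dropping the index from $\lambda$ and $\sigma$. By the product formula for $\cosh$, $f_c(s)$ is an affine function plus
\[
\sum_{l=1,3,\dots}\log\{1+(s-\sigma)^2/t_l^2\},\qquad t_l=\pi l/\lambda .
\]
For real $s$, the $l$th summand equals $2\int_{t_l}^\infty\{t^{-1}-\im(s-\sigma-it)^{-1}\}\,dt$. Let $\nu(t)$ be the number of odd $l\ge1$ with $t_l\le t$. Then
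\begin{equation}\label{eq:one}
\mathcal Tf_c=2\int_{\pi/\lambda}^\infty\nu(t)\im B(\sigma+it)\,dt .
\end{equation}
Since $\nu(t)=O(t)$, \eqref{eq:B} shows that this is $O\big(\binom J{\min(\sigma,J)}\big)$.

Suppose now that $\sigma/J\to\kappa/r\in(0,1)$. Stirling's formula gives $\binom J{\sigma+it}/\binom J\sigma\to e^{i\chi t}$ for each $t$. For $\im s>0$ we have $-\pi/\sin\pi s=2\pi i\sum_{l=1,3,\dots}e^{i\pi ls}$. Dominated convergence, justified by \eqref{eq:B}, yields
\begin{equation}\label{eq:asy}
\binom J\sigma^{-1}\mathcal Tf_c=4\pi\re\sum_{l=1,3,\dots}e^{i\pi l\sigma}\int_0^\infty\nu(t)e^{-(\pi l-i\chi)t}\,dt+o(1)=F(\sigma)+o(1).
\end{equation}
The last step uses $\int_0^\infty\nu(t)e^{-at}dt=\{2a\sinh(\pi a/\lambda)\}^{-1}$ for $\re a>0$.

For the index nearest to $r/2$, $\binom J\sigma=\exp\{KrH(\kappa/r)+o(K)\}$. For every other index, $\binom J{\min(\sigma_c,J)}$ is exponentially smaller. It remains to bound $\mathcal T(f-\sum_cf_c)$.

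Remove from the plane a disc of small fixed radius around each zero $\sigma_c\pm i\pi l/\lambda_c$ of each $1+e_c$. Outside these discs, $|1+e_c|$ is at least a constant times $\max(1,|e_c|)$. Expand $\prod_c(1+e_c)$ over subsets of $\{1,\dots,D\}$. The initial segments sum to $e^f$. Every other subset contains some $c+1$ but not $c$. For some $c'>0$ and all large $K$, at each $s$ either $|e_c(s)|\ge e^{c'K}$ or $|e_{c+1}(s)|\le e^{-c'K}$. Consequently,
\[
\frac{1+e_1+\dots+e_1\cdots e_D}{\prod_c(1+e_c)}=1+O(e^{-c'K})
\]
uniformly outside the discs. Its principal logarithm is analytic there and equals $f-\sum_cf_c$ on the real axis. Apply the residue theorem on expanding circles that avoid the discs. This expresses $\mathcal T(f-\sum_cf_c)$ as a sum of integrals over the boundaries of the discs. By \eqref{eq:B}, that sum is at most $e^{-c'K+o(K)}\binom J\sigma$. This proves \eqref{eq:F}.

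(iii) The function $F$ is real-analytic, has a nonzero first Fourier coefficient, and satisfies $F(\sigma+1)=-F(\sigma)$. So it has finitely many zeros in a period and takes each sign on half of the period. If $\kappa$ is irrational, then $\sigma$ is equidistributed modulo 2 as $K$ varies. Outside a set of $K$ of density zero, $|F(\sigma)|$ therefore exceeds both $1/K$ and twice the modulus of the $o(1)$ term in \eqref{eq:F}. Splitting these $K$ by the sign of $F(\sigma)$ gives $\mathcal K_\pm$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
Fix $x$. Let $\mu$ be $m$ times the law of $\theta=(\theta_1,\dots,\theta_J)$ given $X=x$ and $Y=0$. Conditional independence gives
\begin{equation}\label{eq:mom}
m=\int d\mu,\qquad q_y=\int\theta^y\,d\mu\quad(y\in\mathcal Y_J).
\end{equation}
Conversely, any positive measure on the box satisfying \eqref{eq:mom} comes from a population in the model with the same $q$-probabilities. To see this, give $\theta$ the weight $\prod_j(1+\theta_j)\,d\mu$ on the event $Y_{J+1}=\dots=Y_K=0$, give each other profile the weight $q_y$, and normalize.

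Expanding the product shows that, for every $c$,
\begin{equation}\label{eq:key}
m-m_c=\int\prod_{j=1}^J\Big(1-\frac{\theta_j}{c_j}\Big)\,d\mu .
\end{equation}
At the midpoint the integrand is at most $\tau$ in modulus, which proves (ii). The integrand is nonnegative for an even vertex and nonpositive for an odd one. Hence $\underline m\le m\le\overline m$.

For sharpness we use the classical reduction to the vertices of a box \citep{madansky}. Take any $m'\in[\underline m,\overline m]$. There is a unique signed measure $\mu'$ on the $2^J$ vertices that satisfies \eqref{eq:mom} with $m'$ in place of $m$. For a vertex $c$, the integrand in \eqref{eq:key} vanishes at every vertex except the opposite one. There it is positive if $c$ is even and negative if $c$ is odd. Applying \eqref{eq:key} to $\mu'$ shows that all its weights are nonnegative. So $m'$ is attainable.

This construction is measurable in $x$. By (ii), $\overline m\le m(1+\tau)/(1-\tau)$, so $\E_\QQ\overline m$ is finite when $\tau$ is bounded away from one. In general, every measurable and $\QQ$-integrable $m'$ between $\underline m$ and $\overline m$ defines a population, with covariate law proportional to $(1+m')\,d\QQ$. This gives the stated set for $\psi^{-1}$, with the upper endpoint omitted if it is infinite.

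For (iii), let $q_y=m_0h^y$ on $\mathcal Y_J$, where $h_j=2a_jb_j/(a_j+b_j)$ and $m_0>0$. Then
\[
m_c=m_0\Big\{1-\prod_j(1-h_j/c_j)\Big\},\qquad 1-\frac{h_j}{b_j}=\frac{h_j}{a_j}-1=\frac{b_j-a_j}{b_j+a_j}.
\]
So $m_c=m_0(1-\tau)$ at even vertices and $m_c=m_0(1+\tau)$ at odd ones. By the construction above, both values are attainable. Every real number has relative error at least $\tau$ for one of them.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Pair the profiles that differ only in $y_1$. By \eqref{eq:mom}, the ratio of the two probabilities in a pair is a weighted average of $\theta_1$. The $2^{J-1}$ log-ratios therefore lie in an interval of length $\log\Gamma$. Half enter $\beta_{J,K}$ with each sign, which gives the upper bound.

For the lower bound, fix any $a>0$. Let $\mu$ have atoms at $(a,\dots,a)$ and $(\Gamma a,\dots,\Gamma a)$, with masses in the ratio $1:\Gamma^{-\sigma}$. Then $\beta_{J,K}=\mathcal T\log(1+\Gamma^{s-\sigma})$. Apply \eqref{eq:asy} with $\lambda=\log\Gamma$ and $\chi=0$, choosing $\sigma\in[J/2,J/2+2]$ to maximize $F$. Since $\binom J\sigma\asymp2^J/\sqrt J$, the bound holds for all large $J$. For each remaining $J$ we have $\delta_J>0$, because $\beta_{J,K}\sim-(1-\Gamma)^J\Gamma^{-\sigma}$ as $\sigma\to\infty$.

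(ii) By \eqref{eq:mom}, $\omega_j$ is the average of $\theta_j$ with weight $\{\prod_{k\le J,\,k\ne j}(1+\theta_k)-1\}\,d\mu$. Hence $\theta_j\in[\omega_j/\Gamma,\Gamma\omega_j]$, and Theorem \ref{thm:bounds}(ii) applies. The model contains all populations with fixed bands $[a,\Gamma a]$, so Theorem \ref{thm:bounds}(iii) gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Since $g(x,0)=1$, we have $\widehat n-n=-\sum_{i=1}^ng(X_i,Y_i)$, where the sum runs over the whole population. Conditioning on $(X,U)$ gives
\[
\E g=\E\Big[\mathbf 1(Y=0)\prod_j(1-\theta_j/c_j)\Big],\qquad
\E g^2=\E\Big[\mathbf 1(Y=0)\prod_j(1+\theta_j/c_j^2)\Big].
\]
The first product is at most $\bar\tau$ in modulus. The second is at most $v$, because $c_j^2\ge a_jb_j$. Chebyshev's inequality gives the coverage statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Write $a=\lambda/K$, $b=\Gamma a$ and $c=(a+b)/2$.

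\textit{Upper bounds.} Averaging $g$ over all subsets of $J$ lists gives
\[
\bar g(y)=(-1/c)^{|y|}\binom J{|y|}\Big/\binom K{|y|}.
\]
By the preceding proof, $|\E\bar g|\le\tau_\Gamma^J$. We also have $\PP(|Y|=k)\le\binom Kkb^k$, $\binom Jk/\binom Kk\le(J/K)^k$ and $b/c^2\le K/\lambda$. Hence
\[
\E\bar g^2\le\sum_{k=0}^J\binom Jk\Big(\frac J\lambda\Big)^k=(1+J/\lambda)^J .
\]
For $n'\ge n$, the risk is therefore at most $\tau_\Gamma^J+\{(1+J/\lambda)^J/n\}^{1/2}$. When $J\le L_n$,
\[
J\log(1+J/\lambda)\le\log n-L_n\{\log\log\log n-O(1)\}.
\]
So the second term is $o(\tau_\Gamma^{L_n})$, and the upper bounds follow.

\textit{Lower bounds.} We construct positive measures $\mu_\pm$ on $[a,b]^K$ with total masses $1\pm\varepsilon$, whose moments $\int\theta^y\,d\mu_\pm$ agree for $1\le|y|\le d$.

If $K\le L_n$, the proof of Theorem \ref{thm:bounds}(iii) supplies them, with $d=K$ and $\varepsilon=\tau_\Gamma^K$.

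If $K>L_n$, fix $\eta>0$ and let $d=\lceil(1+\eta)L_n\rceil$. Let $x_0,\dots,x_d$ be the extreme points of the Chebyshev polynomial $T_d$, transferred to $[a,b]$, and let $l_0,\dots,l_d$ be their Lagrange basis polynomials. Then $\sum_il_i(0)=1$ and $\sum_il_i(0)x_i^k=0$ for $1\le k\le d$. The $l_i(0)$ alternate in sign, so
\[
\varepsilon^{-1}:=\sum_i|l_i(0)|=T_d(1/\tau_\Gamma)=(\rho_\Gamma^{-d}+\rho_\Gamma^{d})/2\le\rho_\Gamma^{-d}.
\]
Let $\mu_\pm$ be the positive and negative parts of the signed measure with mass $2\varepsilon\, l_i(0)$ at $(x_i,\dots,x_i)$.

In both cases $n^{-o(1)}\le\varepsilon\le\tau_\Gamma$. Put
\[
Z_\pm=\int\prod_k(1+\theta_k)\,d\mu_\pm\in[1-\tau_\Gamma,\ 2e^{\Gamma\lambda}],\qquad A=\frac{2n}{1-\tau_\Gamma}.
\]
Under hypothesis $\pm$, draw $n'$ from the Poisson law with mean $AZ_\pm$. Give each unit independent odds $\theta$ with law $Z_\pm^{-1}\prod_k(1+\theta_k)\,d\mu_\pm$. The cell counts are then independent Poisson variables with means $A\int\theta^y\,d\mu_\pm$.

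These means agree under the two hypotheses for $1\le|y|\le d$. In the first case there are no other observed cells. In the second, the other observed cells have total mean at most
\[
2A\sum_{k>d}\frac{(\Gamma\lambda)^k}{k!}=n^{-\eta+o(1)}.
\]
The two laws of the data thus have total variation distance $o(1)$, while $AZ_+-AZ_-=2A\varepsilon+o(1)$.

With probability $1-o(1)$, we have $n'\ge n$ and $|n'-AZ_\pm|\le A\varepsilon/4$. So under one of the hypotheses, any estimator has probability at least $1/2-o(1)$ that $n\le n'\le3Ae^{\Gamma\lambda}$ and $|\widetilde n-n'|\ge A\varepsilon/2$. This gives $\mathcal R(n,K)\ge c_0\varepsilon$ for large $n$, uniformly in $K$. Letting $\eta\downarrow0$ slowly in the second case completes the proof.
\end{proof}

\end{document}
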